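# Optimal Sub-Quadratic Medoid Algorithms for Every Distribution on a Doubling Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many distance calculations are needed to find the exact medoid of $N$ independent samples from an arbitrary distribution on an arbitrary metric space of dimension $d$. A new algorithm, `netmed`, finds it with high probability in expected time $\tilde O(N^{2-2/(d+2)})$, and no algorithm has a smaller exponent. If all distances from an element must be computed together, as on networks, the optimal exponent is $2-1/(d+1)$. For algorithms which never err it is $\min\{2,\,3-4/(d+2)\}$, and we show that the `trimed` algorithm of Newling and Fleuret attains it. The triangle inequality therefore certifies the medoid in truly sub-quadratic time for all distributions exactly when $d<2$. It needs $\Omega(N^2)$ distances already for uniform points on the sphere in $\mathbb R^3$.

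## 1 Introduction

Let $x(1),\dots,x(N)$ be elements of a metric space $\mathcal X$, and write $\operatorname{dist}(i,j)$ for the distance between $x(i)$ and $x(j)$. The *energy* of element $i$ is
$$E(i)=\frac1N\sum_{j=1}^N \operatorname{dist}(i,j),$$
and a *medoid* is an element of minimum energy $E^*$. Because it needs no coordinates, the medoid can summarise sequences, images or locations on a road network. For such data an algorithm typically has access only to a routine which returns distances, and this is the model we study.

We measure dimension by packing. A set is *$r$-separated* if its points are at pairwise distance at least $r$. We say that $\mathcal X$ has *dimension $d>0$, with constant $A$*, if for all $0<r\le R$,
$$\text{every $r$-separated subset of a closed ball }\mathcal B(x,R)\text{ has at most }A(R/r)^d\text{ points.}\tag{1}$$
Every norm on $\mathbb R^d$ satisfies (1) with $A=3^d$. The spaces satisfying (1) for some $A$ and $d$ are the doubling spaces.

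### 1.1 Medoid algorithms and our contribution

Newling and Fleuret (2017) proved that their algorithm `trimed` runs in expected time $O(N^{3/2})$ on independent samples in $\mathbb R^d$. They assume that near the medoid the density is bounded above and below and the energy grows quadratically. Yet `trimed` uses only the triangle inequality, and they observed that it also performs well where these assumptions do not apply. It is natural to ask whether independence and low dimension are enough on their own.

We show that they are, if an error probability of $O(N^{-3})$ is allowed. Our algorithm `netmed` is sub-quadratic in every fixed dimension, with no assumption on densities, convexity or gaps between energies. For $d=2$ its run time is $\tilde O(N^{3/2})$. We also analyse `trimed`, and a variant `trirand`, for arbitrary distributions.

### 1.2 Lower bounds and our contribution

We prove that each of the three algorithms is optimal in its class (Table 1).

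| Class of algorithms | Distance calculations | Attained by |
|---|---|---|
| never errs | $N^{\min\{2,\;1+2d/(d+2)\}}$ | `trimed` |
| may err, computes all distances from an element together | $N^{1+d/(d+1)}$ | `trirand` |
| may err, unrestricted | $N^{1+d/(d+2)}$ | `netmed` |

*Table 1: Optimal expected cost for the worst space and distribution of dimension $d$, up to factors polylogarithmic in $N$ and in the range of the distances.*

Newling and Fleuret proposed improving `trimed` through triangle inequalities on several points. By the first row, no such refinement can lower its exponent over all distributions.

## 2 Previous works

### 2.1 A related problem: approximating the medoid

An element with energy at most $(1+\epsilon)E^*$ can be found in near-linear time for fixed $\epsilon$ (Indyk, 1999; Chechik et al., 2015). The `RAND` algorithm of Eppstein and Wang (2004) estimates every energy by the mean distance to a few random *anchors*. These guarantees identify the medoid only if few other elements have nearly the same energy.

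### 2.2 Exact medoid algorithms

`TOPRANK` (Okamoto et al., 2008) takes time $\tilde O(N^{5/3})$ under an assumption on the distribution of energies. The bandit algorithms of Bagaria et al. (2018) and Baharav and Tse (2019) are near-linear when the gaps between energies are favourable. Using coordinates and convexity, Har-Peled et al. (2020) obtain $\tilde O(N^{4/3})$ for uniform points in a square. Borassi et al. (2017) treat power law random graphs. None of these bounds is sub-quadratic for all distributions. On worst-case sparse graphs, a truly sub-quadratic algorithm would refute the Hitting Set Conjecture (Abboud et al., 2016).

### 2.3 Techniques which we borrow

That a difference of energies is easier to estimate than an energy is used by Indyk (1999) and by Baharav and Tse (2019). Summing such differences across scales is multilevel Monte Carlo (Heinrich and Sindambiwe, 1999). Nested nets are standard in doubling spaces (Krauthgamer and Lee, 2004; Har-Peled and Mendel, 2006). Our count of near-medoids is in the spirit of isolation lemmas (Beier and Vöcking, 2006) and of the perturbation method of Chatterjee (2019). The last step in the proof of Theorem 5.1 is the biased coin argument of Auer et al. (2002).

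## 3 Our new medoid algorithm: `netmed`

The algorithm arranges the elements in a tree and estimates the change in energy along each edge. A short edge needs few anchors, and we will show that few long edges lead to serious candidates.

Let $r_0=3\max_j\operatorname{dist}(1,j)$, which we may assume positive, and let $r_i=2^{-i}r_0$. Put $Y_0=\{1\}$, and let $Y_i\supseteq Y_{i-1}$ be a maximal $r_i$-separated set of elements. Stop at the first $h$ for which every element is at distance zero from $Y_h$. An element $y\in Y_i\setminus Y_{i-1}$ has *level* $i$, and is given a *parent* $p(y)\in Y_{i-1}$ at distance less than $2r_i$. Each element counts as its own descendant. All descendants of an element of level $i$ lie within $2r_i$ of it.

**Algorithm 1** (`netmed`).

1. Build the tree. Draw anchors $a_1,\dots,a_N$ independently and uniformly from $\{1,\dots,N\}$.
2. Set $S\gets Y_h$ and $\theta\gets r_0/2$.
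3. For $1\le i\le h$, set $s_i\gets\lceil 640\,h^2(r_i/\theta)^2\ln N\rceil$.
4. For each $y$ of level $i\ge1$ with a descendant in $S$:
   - if $s_i<N$, let $\hat D(y)$ be the mean of $\operatorname{dist}(y,a)-\operatorname{dist}(p(y),a)$ over the first $s_i$ anchors $a$;
   - otherwise compute $\hat D(y)=E(y)-E(p(y))$ exactly.
5. For $v\in S$, let $\hat E(v)$ be the sum of $\hat D$ along the path from $v$ to the root.
6. If $s_h\ge N$, return a minimiser of $\hat E$ over $S$.
7. Set $S\gets\{v\in S:\hat E(v)\le\min_S\hat E+\theta/2\}$, halve $\theta$, and go to line 3.

If the algorithm has not finished after $N^2$ steps, it computes all energies directly.

**Theorem 3.1.** *On every input, in every metric space, `netmed` returns a medoid with probability at least $1-2N^{-3}$.*

*Proof.* A term averaged on line 4 has expectation $E(y)-E(p(y))$ and absolute value at most $2r_i$. By Hoeffding's inequality, the mean of $s$ terms errs by more than $2r_i\sqrt{10\ln N/s}$ with probability at most $2N^{-5}$. So with probability at least $1-2N^{-3}$ this happens for no $y$ and no $s\le N$. Then every $\hat D(y)$ has error at most $\theta/(4h)$, and $\hat E(v)$ is within $\theta/4$ of $E(v)-E(1)$.

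It follows that line 7 keeps the medoids in $S$, and keeps only elements of energy at most $E^*+\theta$. Energies differ by less than $r_0$, so at the start of every round,
$$E(v)\le E^*+2\theta\quad\text{for all }v\in S.\tag{2}$$
In the last round all $s_i\ge N$, so all estimates are exact. ∎

For the run time bounds, the elements are drawn independently from a Borel probability measure $\mu$ on a space satisfying (1). Let $W\ge2$ be such that the event
$$\mathcal W=\{\text{all non-zero distances between elements lie in }[1/W,W]\}$$
has probability at least $1-1/N$. Put
$$L=\log_2(NW),\qquad \kappa=\frac{2d}{d+2}.$$
Constants in $O(\cdot)$ depend only on $A$ and $d$, and $\tilde O(\cdot)$ also hides a fixed power of $L$.

**Theorem 3.2.** *For every $\mu$, the expected run time of `netmed` is $\tilde O(N^{1+d/(d+2)})$.*

### 3.1 On the assumptions in Theorem 3.2

The distribution may have atoms, be supported on a fractal, or depend on $N$. The algorithm need not know $A$, $d$ or $W$. For a bounded density on $\mathbb R^d$ with a finite moment of some positive order, $W$ can be taken polynomial in $N$.

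Neither assumption can be removed. By Theorem 5.1, the optimal exponent tends to 2 as $d$ grows. On inputs which are not random, $\Omega(N^2)$ distances are needed in every dimension (SM-C).

### 3.2 Sketch of proof of Theorem 3.2

The main step is to count the $r$-separated elements with energy within $\theta$ of $E^*$. Cover the space by cells, choosing the radius $\rho$ of each so that it receives about $(N\theta/\rho)^2$ elements. Suppose that a cell contains a near-medoid. Adding $N\theta/\rho$ further points to the cell then pulls the medoid into its neighbourhood. This addition is no larger than the natural fluctuation of the cell's population, so it changes probabilities by only a constant factor. The medoid is close to only $O(1)$ cells of each radius, so on average only $O(1)$ cells of each radius contain near-medoids.

Up to logarithms, an $r$-separated set meets a cell in at most
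$$\min\{(N\theta/\rho)^2,\ (\rho/r)^d\}\le (N\theta/r)^{\kappa}$$
elements. This bounds the number of tree edges of length about $r$ visited on line 4. Each costs about $\min\{N,(r/\theta)^2\}$. The product is largest at $r=\theta\sqrt N$, where it equals $N^{1+\kappa/2}$. SM-A contains the full proof.

## 4 Computing whole elements: `trimed` and `trirand`

To *compute* an element is to obtain all $N$ distances from it. On a network this is one run of Dijkstra's algorithm.

Recall that `trimed` visits the elements in random order. It maintains lower bounds $l(j)\le E(j)$ and the least energy $E^{cl}$ found so far. It computes the visited element $i$ if $l(i)<E^{cl}$, and then raises every $l(j)$ to at least $|E(i)-\operatorname{dist}(i,j)|$. It always returns a medoid (Newling and Fleuret, 2017, Theorem 3.1).

Our variant `trirand` first computes $s=\lceil N^{d/(d+1)}\rceil$ independent uniform anchors, and lets $\bar E(j)$ be the mean distance from $j$ to them. It then runs `trimed` with the update
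$$l(j)\gets\max\{l(j),\ E(i)+\bar E(j)-\bar E(i)-\eta\operatorname{dist}(i,j)\},\qquad \eta=\sqrt{10\ln N/s}.$$

**Theorem 4.1.** *For every $\mu$, the expected number of elements computed is $\tilde O(N^{2d/(d+2)})$ for `trimed` and $\tilde O(N^{d/(d+1)})$ for `trirand`. On every input, `trirand` returns a medoid with probability at least $1-N^{-3}$.*

The proof is in SM-B. For $d\ge2$, the entry for `trimed` in Table 1 comes from the trivial bound of $N$ computed elements.

## 5 Optimality results

Fix $d>0$. In the next two theorems, the claim is that for each algorithm and each large $N$ there is a space and a distribution on which the expected cost is as stated. The space satisfies (1) with $A=8$, and $W$ is polynomial in $N$.

### 5.1 Algorithms which may err

**Theorem 5.1.** *An algorithm which finds a medoid with probability at least $2/3$ for all such spaces and distributions needs $\Omega(N^{1+d/(d+2)}/\log N)$ distance calculations. If it obtains distances only by computing elements, it computes $\Omega(N^{d/(d+1)}/\log N)$ elements.*

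### 5.2 Algorithms which never err

An algorithm, possibly randomised, *never errs* if it returns a medoid with probability 1 on every input from every metric space.

**Theorem 5.2.** *An algorithm which never errs needs $\Omega(N^{\min\{2,\,1+2d/(d+2)\}}/\sqrt{\log N})$ distance calculations.*

Both theorems are proved in SM-C, using distributions which depend on $N$. The quadratic barrier also appears for one fixed and familiar distribution, as we prove in SM-D.

**Theorem 5.3.** *On $N$ uniform points of the unit sphere in $\mathbb R^3$, with Euclidean distance, an algorithm which never errs makes $\Omega(N^2)$ distance calculations in expectation.*

Theorem 5.3 covers every method whose deductions rest on the metric axioms alone. It does not cover algorithms which are told that the data are Euclidean.

## 6 Conclusion and future work

Independence and bounded dimension suffice for finding the exact medoid in sub-quadratic time, and we have found the optimal exponent for three classes of algorithms. From dimension 2 onwards, a small probability of error is necessary for any polynomial saving over all distributions.

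We have not optimised the logarithmic factors or tested the algorithms experimentally. It would be useful to extend the guarantees to every iteration of $K$-medoids, where clusters depend on the data and their elements are no longer independent.

## References

- Abboud, A., Vassilevska Williams, V., and Wang, J. (2016). Approximation and fixed parameter subquadratic algorithms for radius and diameter. *SODA*. arXiv:1506.01799.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bagaria, V., Kamath, G., Ntranos, V., Zhang, M., and Tse, D. (2018). Medoids in almost-linear time via multi-armed bandits. *AISTATS*.
- Baharav, T. and Tse, D. (2019). Ultra fast medoid identification via correlated sequential halving. *NeurIPS*.
- Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*
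- Borassi, M., Crescenzi, P., and Trevisan, L. (2017). An axiomatic and an average-case analysis of algorithms and heuristics for metric properties of graphs. *SODA*. arXiv:1604.01445.
- Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*
- Chechik, S., Cohen, E., and Kaplan, H. (2015). Average distance queries through weighted samples in graphs and metric spaces. arXiv:1503.08528.
- Eppstein, D. and Wang, J. (2004). Fast approximation of centrality. *J. Graph Algorithms Appl.*
- Har-Peled, S., Jones, M., and Rahul, S. (2020). Active learning a convex body in low dimensions. arXiv:1903.03693.
- Har-Peled, S. and Mendel, M. (2006). Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*
- Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. *J. Complexity*.
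- Indyk, P. (1999). Sublinear time algorithms for metric space problems. *STOC*.
- Krauthgamer, R. and Lee, J. (2004). Navigating nets: simple algorithms for proximity search. *SODA*.
- Newling, J. and Fleuret, F. (2017). A sub-quadratic exact medoid algorithm. *AISTATS*. arXiv:1605.06950.
- Okamoto, K., Chen, W., and Li, X.-Y. (2008). Ranking of closeness centrality for large-scale social networks. *FAW*.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

## SM-A Proof of Theorem 3.2

All three upper bounds rest on the following theorem. For `netmed` we need only the case $t=k=1$, where $E_{(k)}=E^*$.

**Theorem A.1 (Packing near-medoids).** *Let $0<t\le1$ and let $k\ge1$ be an integer. Mark each element independently with probability $t$. Let $E_{(k)}$ be the $k$-th smallest energy of a marked element, or $\infty$ if fewer than $k$ are marked. Let $\Pi(\theta,r)$ be the largest size of an $r$-separated set of marked elements with energy at most $E_{(k)}+\theta$. There is a random variable $\Gamma$ with $\mathbb E\,\Gamma=O(kL^4)$ such that, on $\mathcal W$,*
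$$\Pi(\theta,r)\le\Gamma\,(1+N\theta/r)^{\kappa}\qquad\text{for all }\theta\ge0,\ r>0.$$

*Proof of Theorem 3.2.* The run time is always $O(N^2)$, so the complement of $\mathcal W$ and the failure event of Theorem 3.1 contribute $O(N)$. Outside these events, (2) holds, $h=O(L)$, and there are $O(h+\log N)=O(L)$ rounds. By Lemma A.4 the tree costs $O(NL)$.

Fix a round, and let $n_i$ be the number of elements of level $i$ visited on line 4. Take a maximal $r_i$-separated subset $S'$ of $S$. The visited elements of level $i$ are $r_i$-separated, and each is within $3r_i$ of $S'$. By (1) and (2),
$$n_i\le A3^d\,\Pi(2\theta,r_i)=O\big(\Gamma(1+Nz)^\kappa\big),\qquad z=\theta/r_i .$$
Each costs $O(\min\{N,s_i\})=O(1+L^3\min\{N,z^{-2}\})$. As $\kappa<2$, considering $z\le N^{-1/2}$ and $z\ge N^{-1/2}$ separately gives
$$(1+Nz)^\kappa\min\{N,z^{-2}\}\le 2^\kappa N^{1+\kappa/2}.$$
Also $\sum_i n_i\le N$, and lines 5 to 7 take time $O(N)$. The total is $O(L^5\,\Gamma N^{1+\kappa/2}+NL)$. Taking expectations completes the proof. ∎

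*Proof of Theorem A.1.* Write $\Theta=N\theta$. We first fix powers of two $r$ and $\Theta$ with
$$1/(2W)\le r\le W,\qquad r\le\Theta\le 2NW,\tag{3}$$
and prove that
$$\mathbb E\big[\Pi(\theta,r)\mathbf 1_{\mathcal W}\big]=O\big(kL^2(\Theta/r)^\kappa\big).\tag{4}$$

For $\rho$ a power of two, let $j_\rho=\lceil\Theta/\rho\rceil$. Call $\rho$ *heavy* at $x\in\mathcal X$ if
$$N\mu(\mathcal B(x,\rho))\ge Lj_\rho^2 .$$
A heavy radius is at least $\Theta/\sqrt N$. Let $\bar\rho$ be the least power of two with $\bar\rho\ge W$. The *scale* of $x$ is the least radius below $\bar\rho$ which is heavy at $x$, or $\bar\rho$ if there is none. There are $O(L)$ possible scales.

For each scale $\rho$, choose a maximal $(\rho/2)$-separated subset $C_\rho$ of the points of that scale. The *cell* of $c\in C_\rho$ is $\mathcal B(c,\rho/2)$. The cells cover $\mathcal X$ and do not depend on the sample. By (1),
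$$\text{each point of $\mathcal X$ is within $4\rho$ of at most $A8^d$ members of $C_\rho$.}\tag{5}$$
Call a cell *active* if it contains a marked element of energy at most $E_{(k)}+\theta$.

On the event of Lemma A.2, a cell of scale $\rho$ contains at most
$$\min\big\{25Lj_\rho^2,\ A\max(1,\rho/r)^d\big\}$$
members of any $r$-separated set of elements. This is $O(L)$ if $\rho\ge\Theta$ or $\rho\le r$. Otherwise $j_\rho\le2\Theta/\rho$, and the inequality $\min\{u,v\}\le u^{d/(d+2)}v^{2/(d+2)}$ bounds it by
$$O\big(L(\Theta/\rho)^\kappa(\rho/r)^\kappa\big)=O\big(L(\Theta/r)^\kappa\big).$$
By Lemma A.3, the expected number of active cells on $\mathcal W$, over all scales, is $O(kL)$. Failure of the event of Lemma A.2 contributes $O(1)$, since $\Pi\le N$. This proves (4).

Now define
$$\Gamma=1+4^\kappa\,\mathbf 1_{\mathcal W}\sum \Pi(\Theta/N,r)\,(\Theta/r)^{-\kappa},$$
summing over the $O(L^2)$ pairs in (3). By (4), $\mathbb E\,\Gamma=O(kL^4)$.

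Consider arbitrary $\theta$ and $r$ on $\mathcal W$. If $r>W$ then $\Pi\le1$. Raising $r$ to $1/W$, or lowering $\theta$ to $W$, does not change $\Pi$. We may therefore assume $1/W\le r\le W$ and $\theta\le W$. Round $r$ down, and $\max\{r,N\theta\}$ up, to powers of two. The resulting pair satisfies (3), does not decrease $\Pi$, and has ratio at most $4(1+N\theta/r)$. ∎

**Lemma A.2 (Cells are small).** *With probability $1-O(1/N)$, every cell of every scale $\rho$ contains at most $25Lj_\rho^2$ elements.*

*Proof.* The radius $\rho/2$ is not heavy at the centre of the cell, so the cell's measure $p$ satisfies $Np<Lj_{\rho/2}^2\le4Lj_\rho^2$. With $q=\lceil24Lj_\rho^2\rceil$, the cell receives at least $q$ elements with probability at most
$$(eNp/q)^q\le Np\,2^{-q}\le Np\,(NW)^{-24}.$$
By (5), the measures of the cells of one scale sum to $O(1)$. Sum over cells and scales. ∎

**Lemma A.3 (Few cells are active).** *For each scale $\rho$, the expectation of $\mathbf 1_{\mathcal W}$ times the number of active cells of scale $\rho$ is $O(k)$.*

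*Proof.* Suppose first that $\rho=\bar\rho$. On $\mathcal W$ all elements lie within $\rho$ of $x(1)$, so (5) gives the claim.

Now let $\rho<\bar\rho$ and $j=j_\rho$. Then $\rho$ is heavy at every $c\in C_\rho$. The balls $\mathcal B(c,\rho)$ thus have measure at least $1/N$, and (5) gives $|C_\rho|=O(N)$.

Let $P$ be the law of $N+j$ independent samples from $\mu$, each marked with probability $t$. In such a sample, the *leaders* are the $k$ marked elements of least energy, with ties broken by index. If fewer than $k$ are marked, all marked elements are leaders. Let $G_c$ be the event that some leader lies within $4\rho$ of $c$. By (5),
$$\sum_{c\in C_\rho}P(G_c)\le kA8^d.\tag{6}$$

Fix $c$, and put $B=\mathcal B(c,\rho)$ and $\nu=N\mu(B)\ge Lj^2$. Enlarge the original sample by $j$ independent points from $\mu$ conditioned on $B$. Mark each with probability $t$, and insert them at uniformly random positions. Let $Q_c$ be the law of the result.

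*If the cell of $c$ is active in the original sample, then $G_c$ holds in the enlarged one.* Let $F$ and $F'$ denote sums of distances to the original and enlarged samples, and let $v$ be a marked element witnessing activity. Suppose that $G_c$ fails. Then $v$ is not a leader, so there are $k$ leaders. All of them are original elements, as the new points lie in $B$. Hence some leader $z$ has $F(z)\ge NE_{(k)}\ge F(v)-\Theta$. Each new point is more than $3\rho$ from $z$ and at most $3\rho/2$ from $v$. Therefore
$$F'(z)-F'(v)>-\Theta+\tfrac32 j\rho>0,$$
which is impossible when $z$ is a leader and $v$ is not.

*The laws $Q_c$ and $P$ are comparable.* If $n$ is the number of points of the enlarged sample in $B$, then
$$\frac{dQ_c}{dP}=\frac{\binom nj}{\binom{N+j}{j}\mu(B)^j}\le\Big(\frac n\nu\Big)^j .$$
Under $Q_c$, the variable $n-j$ is binomial with mean $\nu\ge L$. By Bernstein's inequality, $n\le\nu+j+4\sqrt{\nu L}$ except with probability $N^{-3}$. On this event the density is at most
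$$\exp\big(j^2/\nu+4j\sqrt{L/\nu}\big)\le e^5.$$

Combining the two observations,
$$\mathbb P(\text{the cell of $c$ is active})\le Q_c(G_c)\le e^5P(G_c)+N^{-3}.$$
Sum over $c\in C_\rho$ and use (6). ∎

**Lemma A.4 (Building the tree).** *Each level of the tree can be built in time $O(N)$.*

*Proof.* For each $y\in Y_i$, keep the list $\Lambda_i(y)$ of elements at distance less than $2r_i$ from $y$. For each element, keep a pointer to a member of $Y_i$ at distance less than $r_i$.

To form $Y_{i+1}$, admit the members of $Y_i$, and then admit in turn each element not yet covered. When $y$ is admitted, scan $\Lambda_i(p)$, where $p$ is its pointer into $Y_i$. This list includes every element at distance less than $r_i$ from $y$. The scan thus produces $\Lambda_{i+1}(y)$. Elements at distance less than $r_{i+1}$ from $y$ are declared covered and receive $y$ as their next pointer. An element is scanned only for members of $Y_{i+1}$ within $3r_i$ of it, and there are at most $A6^d$ of these. ∎

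## SM-B Proof of Theorem 4.1

For `trirand`, Hoeffding's inequality and a union bound show that with probability at least $1-N^{-3}$,
$$\big|(\bar E(j)-\bar E(i))-(E(j)-E(i))\big|\le\eta\operatorname{dist}(i,j)\quad\text{for all }i,j.$$
On this event the algorithm has two properties:

- (a) $l(j)\le E(j)$ at all times.
- (b) Once $i$ has been computed, $l(j)\ge E(j)-2\eta\operatorname{dist}(i,j)$ for all $j$.

By the triangle inequality, `trimed` always has both properties with $\eta=1$. By (a), once an element has been visited, $E^{cl}$ is at most its energy. This proves correctness.

We show that (a) and (b) imply $\tilde O((1+\eta N)^\kappa)$ computed elements in expectation. At most $N$ elements are visited, so we may ignore events of probability $O(1/N)$ and assume $\mathcal W$.

Generate the random order by giving the elements independent uniform times in $[0,1]$. On average one element has time below $1/N$. For each of the $O(L)$ values $t=1,\frac12,\frac14,\dots$ with $t\ge1/N$, let *phase $t$* consist of the elements with times in $(t/2,t]$.

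Fix $t$, mark the elements with time at most $t$, and apply Theorem A.1 with $k=\lceil2\log_2N\rceil$. If fewer than $k$ elements are marked, the phase computes fewer than $k$. Otherwise, except with probability $2^{-k}\le N^{-2}$, one of the $k$ best marked elements has time at most $t/2$. In that case $E^{cl}\le E_{(k)}$ throughout the phase.

If $i$ and later $j$ are computed in the phase, then when $j$ is visited,
$$E(j)-2\eta\operatorname{dist}(i,j)\le l(j)<E^{cl}\le\min\{E(i),E_{(k)}\}.$$
Hence $\operatorname{dist}(i,j)>0$ and $\operatorname{dist}(i,j)>(E(j)-E_{(k)})/(2\eta)$.

Group the elements computed in the phase by their value of $E-E_{(k)}$. Those with a value at most $\eta/W$ are $(1/W)$-separated. Those with a value in $(\theta/2,\theta]$ are $\theta/(4\eta)$-separated. Letting $\theta$ double gives $O(L)$ groups, each of size at most $\Gamma(1+4\eta N)^\kappa$. Summing over groups and phases gives expectation $O(L^7(1+\eta N)^\kappa)$.

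For `trimed` this is $\tilde O(N^\kappa)$. For `trirand`, including the anchors, it is $s+\tilde O((N/\sqrt s)^\kappa)=\tilde O(N^{d/(d+1)})$. ∎

## SM-C On the difficulty of the medoid problem in dimension $d$

### The spaces

For $n$ a power of two, let $U_n$ be the set of leaves of a complete binary tree with $n$ leaves. Two distinct leaves whose lowest common ancestor has height $\ell$ are at distance $2^{\ell/d}$. This is an ultrametric with non-zero distances in $[1,n^{1/d}]$. Its balls are subtrees, and counting subtrees shows that it satisfies (1) with $A=2$.

Let $m,b\le N$ be powers of two, let $R=10N^{1/d}$, and let $\xi:U_m\times U_b\to\{0,1\}$ be any matrix. The space $\mathcal X_\xi$ consists of one copy of $U_m$, whose points we call *hubs*, and three *outer* copies of $U_b$.

- Points in different outer copies are at distance $2R$.
- A hub $p$ is at distance $R+\xi(p,y)$ from each of the three copies of $y\in U_b$.

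The triangle inequality holds because non-zero distances within each of the four pieces lie in $[1,R]$. A ball which meets a piece other than its centre's has radius exceeding the diameter of that piece. So (1) holds with $A=8$. We may take $W=2R$.

For a hard input which is not random, take $m=b=N/4$, use each point once, and let $\xi$ have a single zero. The medoid is the hub whose row contains the zero, and finding that row takes $\Omega(N^2)$ queries.

### The distribution

Suppose that $\ln N\le m\le N/50$. Let $\mu$ give mass $5/N$ to each hub and spread the rest uniformly over the outer points. We tell the algorithm the location of every element, so only $\xi$ is unknown. A distance calculation then reads at most one entry of $\xi$, and computing an element reads at most $\max\{m,b\}$ entries.

Let $n_y$ be the number of elements at the three copies of $y$. Let $Z_p$ be the sum of the distances from hub $p$ to the elements located at hubs. Then
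$$N E(p)=R\sum_y n_y+\sum_y n_y\,\xi(p,y)+Z_p.\tag{7}$$
For a suitable constant $C$ and large $N$, the following hold together with probability at least $0.97$. None of them depends on $\xi$.

1. *Each outer copy holds at least $0.29N$ elements.* Each has mass at least $0.3$.
2. *At least $m/2$ hubs occur.* Each hub is missing with probability at most $e^{-5}$, and Markov's inequality applies.
3. *$\sum_y n_y^2\le200N^2/b$.* The expectation is at most $N+N^2/b\le 2N^2/b$.
4. *$|Z_p-Z_{p'}|\le Cm^{1/\kappa}\sqrt{\ln N}$ for all hubs $p,p'$.* By symmetry the $Z_p$ have a common mean. Each is a sum of independent terms in $[0,m^{1/d}]$, with total variance at most $5m^{1+2/d}=5m^{2/\kappa}$. Apply Bernstein's inequality and a union bound.

By item 1, outer elements have energy at least $1.16R$, while hubs have energy at most $R+1$. So every medoid is at a hub.

### Proof of Theorem 5.1

Take $m$ and $b$ to be the largest powers of two not exceeding:

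- $N^{d/(d+2)}$ and $N$ respectively, for the first claim;
- $N^{d/(d+1)}$ for both, for the second claim.

In both cases $m^{1/\kappa}\le N/\sqrt b$. It suffices to show that $\Omega(mb/\log N)$ entries of $\xi$ must be read.

Choose a hub $J$ uniformly, and draw the entries of $\xi$ independently. Entries in row $J$ have mean $\frac12-\gamma$ and all others have mean $\frac12$, where $\gamma=C'\sqrt{\ln N/b}$.

By item 3 and Hoeffding's inequality, with probability $1-o(1)$ every sum $\sum_y n_y\xi(p,y)$ is within $N\sqrt{200\ln N/b}$ of its mean. The mean for row $J$ is lower than the others by at least $0.87\gamma N$. By item 4, the $Z_p$ differ by at most $CN\sqrt{\ln N/b}$. Moreover $J$ occurs in the sample with probability at least $1-e^{-5}$. So for $C'$ large enough, (7) shows that with probability at least $0.95$ every medoid is located at $J$.

Suppose that for every $\xi$ the algorithm succeeds with probability at least $2/3$ and reads at most $T$ entries in expectation. Stop it if it tries to read more than $10T$ entries. It still names $J$ with probability at least $2/3-0.05-0.1>1/2$.

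Let $P_p$ be the law of the stopped run given $J=p$, and let $P_0$ be its law when all entries are fair. Let $T_p$ be the expected number of entries read in row $p$ under $P_0$, so that $\sum_pT_p\le10T$. For large $N$ we have $\gamma\le1/4$, and the chain rule gives $\mathrm{KL}(P_0\|P_p)\le4\gamma^2T_p$. By the inequalities of Pinsker and Jensen,
$$\frac12\le\frac1m\sum_pP_p(\text{names }p)\le\frac1m+\frac1m\sum_p\sqrt{2\gamma^2T_p}\le\frac1m+\gamma\sqrt{\frac{20T}m}.$$
Hence $T=\Omega(m/\gamma^2)=\Omega(mb/\log N)$. ∎

### Proof of Theorem 5.2

A space satisfying (1) for $d=2$ satisfies it for all larger $d$. We may therefore assume $d\le2$, so that $\kappa\le1$. Take $\xi\equiv1$ and $N/2<b\le N$. Let $m$ be the largest power of two with $Cm^{1/\kappa}\sqrt{\ln N}\le N/10$. Then $m=\Omega(N^\kappa/\sqrt{\log N})$ and $m=o(N)$.

Each $y\in U_b$ has $n_y\ge1$ with probability at least $1-e^{-0.9}>0.59$. By the bounded differences inequality, at least $b/2$ values of $y$ occur with probability $1-o(1)$. Assume this and items 1 to 4.

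Let the algorithm return an element at hub $p_0$. Suppose that for some other hub $p$ in the sample, it has read fewer than $b/10$ entries of row $p$. Change the unread entries of that row to zero. This lowers $NE(p)$ by at least $0.4b>N/5$ and leaves $E(p_0)$ unchanged. By (7) and item 4, $p$ now has lower energy than $p_0$. The same run occurs with positive probability on the altered input, so the algorithm errs.

Hence the algorithm reads at least $(m/2-1)b/10=\Omega(N^{1+\kappa}/\sqrt{\log N})$ entries. ∎

## SM-D Proof of Theorem 5.3

Put $r=N^{-1/2}$, and call an element *isolated* if no other element is within distance $r$ of it. We first record two properties of the sample.

*Isolated elements are plentiful.* A cap of Euclidean radius $\epsilon$ has measure $\epsilon^2/4$. So an element is isolated with probability at least $3/4$, whatever its position. Moving one element changes the status of $O(1)$ others. Apply the bounded differences inequality to the caps of radius $\epsilon/2$ centred on a finite $(\epsilon/2)$-net. For fixed $\epsilon\le1$, with probability $1-o(1)$,
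$$\text{every cap of radius $\epsilon$ contains at least $\epsilon^2N/32$ isolated elements.}\tag{8}$$

*Nearby elements have nearly equal energies.* A class of bounded functions which is uniformly Lipschitz in a parameter from a bounded subset of $\mathbb R^3$ is Donsker (van der Vaart, 1998, Example 19.7). Its empirical process is therefore asymptotically equicontinuous. This applies to the functions $y\mapsto\|x-y\|$, whose mean is the same for all $x$ on the sphere. So there is a fixed $\epsilon\in(0,1]$ such that for large $N$, with probability at least $0.9$,
$$|E(i)-E(j)|<r/1920\quad\text{whenever }\operatorname{dist}(i,j)\le\epsilon.\tag{9}$$

Assume (9), and assume (8) for the radii $\epsilon$ and $1$. Let the algorithm return $u$, and let $v\ne u$ be an isolated element within $\epsilon$ of $u$. We claim that at least $N/64-1$ distances from $v$ have been calculated.

Suppose not. Let $Y$ be the set of isolated $y\ne u$ for which $\operatorname{dist}(v,y)$ is at least 1 and has not been calculated. By (8) for the cap of radius 1 opposite $v$, we have $|Y|\ge N/64$. Reduce $\operatorname{dist}(v,y)$ by $r/30$ for every $y\in Y$.

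The result is still a metric. The only triangle inequalities at risk are
$$\operatorname{dist}(v,z)\le\operatorname{dist}(v,y)+\operatorname{dist}(y,z)\quad\text{and}\quad\operatorname{dist}(y,z)\le\operatorname{dist}(y,v)+\operatorname{dist}(v,z),$$
with $y\in Y$ and $z\notin\{v,y\}$. Since $v$ and $y$ are isolated, Lemma D.1 shows that each had slack at least $r/15$. Each right-hand side has fallen by at most $r/15$.

In the new metric $E(u)$ is unchanged, and $E(v)$ has fallen by at least $r/1920$. By (9), $u$ is no longer a medoid, although all calculated distances are the same. This contradiction proves the claim.

By (8) there are at least $\epsilon^2N/32-1$ choices of $v$. So with probability at least $0.8$ the algorithm calculates $\Omega(N^2)$ distances. ∎

**Lemma D.1 (Slack on the sphere).** *If $a,b,c$ are distinct points of the unit sphere and $\|a-b\|\ge1$, then*
$$\|a-b\|+\|b-c\|-\|a-c\|\ge\tfrac1{15}\min\{\|a-b\|,\|b-c\|\}.$$

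*Proof.* Write $x=\|a-b\|$, $y=\|b-c\|$ and $z=\|a-c\|$. The triangle has circumradius at most 1, so by the law of sines its angle at $c$ is at least $\pi/6$. Its angle at $b$ is then at most $5\pi/6$, and the law of cosines gives $(x+y)^2-z^2\ge(2-\sqrt3)xy$. Divide by $x+y+z\le4\max\{x,y\}$, and note that $(2-\sqrt3)/4>1/15$. ∎
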